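# On Residual Minimization for Anisotropic Composites: Implicit Bias, Its Critical Exponent, and Its Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an elliptic equation whose coefficient is a discontinuous scalar times a $C^1$ matrix, Luo and Zhou proved that residual minimization (RM) is biased against the exact solution and towards the solution of a modified equation. We determine when this remains true for coefficients made of $N\ge2$ anisotropic phases in dimension $d\ge2$, with the residual measured in $L^p$. It holds for all such coefficients if and only if $p\ge\min\{N,d\}$. In this range we prove the bias with constants independent of the geometry of the phases, for arbitrarily strong anisotropy. The main tool is a maximum principle of Aleksandrov type in which the number of phases takes the place of the dimension. Below the threshold we construct a piecewise constant coefficient, with interfaces of finite area, for which every function in $H^1_0$ is the limit of a sequence with vanishing risk. In particular, the least-squares risk keeps its bias for two phases in every dimension, and can lose it completely for three phases in dimension three.

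**Keywords:** residual minimization, PINN, implicit bias, maximum principle, hyperbolic polynomial

**AMS:** 35B50, 35J15, 35R05, 65N15

## 1 Introduction

Many neural network solvers for partial differential equations, including physics-informed neural networks (PINNs) [RPK] and the deep Galerkin method [SS], minimize a pointwise residual. For regular problems, stability estimates turn a small residual into a small error [MM, SZK]. Composite materials are not regular in this sense. Their coefficients jump across interfaces, and sampled points miss the interfaces. The resulting failures have been observed, for example, in computational homogenization [GDRP]. Other obstructions to residual minimization (RM) are studied in [ETO, La].

The closest work to ours is that of Luo and Zhou [LZ]. In the scalar case they consider $-\operatorname{div}(\chi\bar A Du)=f$, where $\bar A$ is a $C^1$ matrix and $\chi$ is a special function of bounded variation. Removing the singular part of the derivative of the coefficient gives a *modified equation* in nondivergence form. They prove that a small least-squares risk forces closeness to the modified solution. For generic $f$, they also prove that the risk is bounded below near the exact solution. Their stability estimate comes from dividing by $\chi$, which makes the leading coefficients continuous. It is therefore essential that all the materials have proportional coefficient matrices.

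In this work we remove that restriction. With $N$ phases of different anisotropy, the leading coefficients of the modified equation stay discontinuous after any normalization. We find an exact threshold: **an $L^p$ residual produces the implicit bias for every $N$-phase composite in $\mathbb R^d$ if and only if $p\ge\min\{N,d\}$.**

Some cases of the required stability estimate are classical. The Aleksandrov–Bakelman–Pucci principle [GT, Theorem 9.1] covers $p\ge d$. There is an $H^2$ theory in the plane [Ta] and for pairs of operators [BE]. Exponents below $d$ were obtained from $k$-Hessian operators by Kuo and Trudinger [KT], and the sharp exponents in terms of the ellipticity constants were recently found by Chen, Trudinger and Wang [CTW]. Those exponents tend to $d$ as the anisotropy grows, whereas ours does not depend on the ellipticity constants. To our knowledge, the estimate is new for $2<N<d$. Its proof replaces the $k$-Hessian by a polynomial of degree $N$ built from the phases themselves.

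On the negative side, singular solutions for discontinuous coefficients go back to Gilbarg and Serrin [GS]. Planar counterexamples to $W^{2,p}$ estimates have been obtained by convex integration [AFS] and with piecewise constant coefficients [DK]. Our example has a stronger property. For one fixed coefficient of bounded variation, the graph of the modified operator is dense in $H^1_0\times L^p$.

Section 2 fixes the setting, and Section 3 states the results. Section 4 proves the maximum principle, from which Section 5 derives the implicit bias. Section 6 constructs the counterexample, and Section 7 discusses limitations. The classical theorems we use are recorded in Appendix A.

## 2 Preliminaries

Throughout, $d\ge2$, $N\ge2$, and
$$n=\min\{N,d\}.$$
We write $\mathbb S$ for the real symmetric $d\times d$ matrices, with $A:W=\operatorname{tr}(AW)$ and $|W|^2=W:W$. The set $\mathbb S_{\lambda,\Lambda}$ consists of those with eigenvalues in $[\lambda,\Lambda]$, where $\lambda>0$. Constants $c,C>0$ may change between occurrences.

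### 2.1 Linear elliptic equations with multiphase coefficients

Let $\Omega\subset\mathbb R^d$ be bounded and open. For $f\in L^2(\Omega)$, the **exact solution** $u\in H^1_0(\Omega)$ is the weak solution of
$$Lu:=-\operatorname{div}(ADu)=f .$$

**Assumption 2.1** ($N$-phase coefficients). The coefficient has the form
$$A=\sum_{i=1}^N\chi_i\bar A_i,\qquad \bar A_i\in C(\bar\Omega;\mathbb S_{\lambda,\Lambda}),\qquad \chi_i\ge0,\qquad 1\le\sum_i\chi_i\le M,$$
with measurable $\chi_i$. The distribution $\operatorname{div}A$ is a Radon measure on $\Omega$ with Lebesgue decomposition
$$\operatorname{div}A=b\,dx+\sigma,\qquad |b|\le M .$$

**Remark 2.2** (scope). The lower bound $1$ is a normalization. The condition on $\operatorname{div}A$ holds if $\bar A_i\in C^1(\bar\Omega)$ and each $\chi_i$ is a BV function whose gradient has bounded absolutely continuous part. Cantor parts, dense jump sets and jump sets of infinite area are allowed. The scalar setting of [LZ] is included by taking $\chi_2=\dots=\chi_N=0$.

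A compact set of positive definite matrices lies in the convex hull of finitely many positive definite matrices. Hence every uniformly elliptic symmetric field has the form $\sum_i\chi_i\bar A_i$ for some $N$.

### 2.2 Residual minimization and the modified equation

For smooth $w$, the product rule gives
$$Lw=\tilde Lw-Dw\cdot\sigma,\qquad \tilde Lw:=-A:D^2w-b\cdot Dw. \tag{2.1}$$
Points drawn from a density do not detect $\sigma$. Following [LZ], we call $\tilde L\tilde u=f$, $\tilde u|_{\partial\Omega}=0$, the **modified equation**. The **population risk** is
$$R_p(w)=\int_\Omega|\tilde Lw-f|^p\,dx+\max_{\partial\Omega}|w|^p,\qquad w\in\mathcal W_p:=W^{2,p}(\Omega)\cap C(\bar\Omega).$$
The class $\mathcal W_p$ contains all networks with $C^2$ activation. The bias theorems of [LZ] concern $p=2$ and functions that vanish on $\partial\Omega$. On such functions their risk agrees with ours.

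## 3 Main contributions

### 3.1 Establishing the implicit bias

The modified equation need not have a strong solution when $n\ge3$. In Section 5.1 we define the **modified solution** $\tilde u$ as a limit of solutions with mollified coefficients, along one subsequence that serves all $f$.

**Theorem 3.1** (implicit bias at and above the critical exponent). *Suppose that Assumption 2.1 holds and $n\le p<\infty$. Then $f\mapsto\tilde u$ is a bounded linear operator on $L^p(\Omega)$, and the following hold.*

*(i) Let $p\le q\le\infty$ and $\frac1p-\frac1q<\frac2d$. For all $f\in L^p(\Omega)$ and $w\in\mathcal W_p$,*
$$\|w-\tilde u\|_{L^q(\Omega)}\le C R_p(w)^{1/p}. \tag{3.1}$$
*The constant depends only on $d,N,\lambda,\Lambda,M,p,q,\operatorname{diam}\Omega$ and the moduli of continuity of the $\bar A_i$.*

*(ii) If $\sigma=0$, then $\tilde u=u$ for every $f$. If $\sigma\ne0$, then $\mathcal K=\{f:\tilde u=u\}$ is a closed subspace of infinite codimension in $L^p(\Omega)$. For $f\notin\mathcal K$ and $w\in\mathcal W_p$,*
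$$\|w-u\|_{L^1}\le\tfrac12\|u-\tilde u\|_{L^1}\quad\Longrightarrow\quad R_p(w)\ge c\|u-\tilde u\|_{L^1}^p>0. \tag{3.2}$$

*(iii) If $n=p=2$ and $\Omega$ is a $C^{1,1}$ domain, then $\tilde u$ is the unique solution of the modified equation in $H^2\cap H^1_0$. For every $w$ in this space,*
$$c\|\tilde Lw-f\|_{L^2}\le\|w-\tilde u\|_{H^2}\le C\|\tilde Lw-f\|_{L^2}.$$

For scalar equations with $d\ge2$, this contains the genericity and bias statements of [LZ, Theorem 5.4(iii)–(iv), Theorem 5.8, Proposition 5.9(i)]. Those are the case of a single phase and $p=2$. With several phases, a jump need not cause a deviation. For example, $A=\operatorname{diag}(1,a(x_1))$ has $\sigma=0$ for every admissible $a$.

### 3.2 Losing the bias below the critical exponent

**Theorem 3.2** (complete loss of bias). *Let $1\le p<n$. There are $\kappa>0$ and a partition of $\mathbb R^d$ into sets $E_1,\dots,E_n$ of locally finite perimeter such that*
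$$A=\sum_{i=1}^n 1_{E_i}\,(e_i\otimes e_i+\kappa I)$$
*has the following property. For every bounded open $\Omega$, every $f\in L^p(\Omega)$ and every $v\in H^1_0(\Omega)$, there are $w_k\in C_c^\infty(\Omega)$ with*
$$\|w_k-v\|_{H^1(\Omega)}\to0,\qquad R_p(w_k)\to0 .$$

This coefficient satisfies Assumption 2.1 with $b=0$. It has $\sigma\ne0$, since otherwise (2.1) would give $Lv=f$ for all $v$ and $f$. Both halves of the bias fail: (3.1) holds for no choice of $\tilde u$, and the risk has infimum zero on every $H^1$ neighborhood of $u$. Two-layer $\tanh$ networks approximate smooth functions in $C^2$ on compact sets [Pi, Theorem 4.1], so the $w_k$ can be replaced by networks.

### 3.3 Connection of the contributions

The positive result follows the chain
$$\text{Lemma 4.1}\to\text{Lemma 4.2}\to\text{Theorem 4.3}\to\text{Theorem 3.1}.$$
The negative result is independent of it and follows
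$$\text{Lemma 6.1}\to\text{Lemma 6.2}\to\text{Lemma 6.3}\to\text{Theorem 3.2}.$$

## 4 Maximum principle for multiphase coefficients

### 4.1 A determinant adapted to the phases

Aleksandrov's argument uses the determinant and the cone of positive semidefinite matrices. We construct substitutes of degree $n$. The proof of real-rootedness uses the method of stable polynomials, as in [BB, MSS]. Put
$$\delta=\frac{\lambda^2}{4N\Lambda}.$$

**Lemma 4.1** (cone of the phases). *Let $A_1,\dots,A_N\in\mathbb S_{\lambda,\Lambda}$. There are a closed convex cone $\Gamma\subset\mathbb S$, containing all positive semidefinite matrices, and a linear combination $P$ of $n\times n$ minors such that*

*(a) $P(I)=1$, $P=0$ on $\partial\Gamma$, and $|P(W)|\le C(d,N,\lambda,\Lambda)|W|^n$;*

*(b) $A_i:W\ge2\delta|W|$ for all $i$ and all $W\in\Gamma$.*

*Proof.* If $N\ge d$, take the semidefinite cone and $P=\det$. Assume now that $N<d$. Set
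$$\varepsilon=\frac{\lambda}{2N\Lambda},\qquad H_i=A_i-\varepsilon\sum_jA_j\in\mathbb S_{\lambda/2,\Lambda}.$$
For $J\subset\{1,\dots,N\}$, let $\partial_J=\prod_{i\in J}\partial_{t_i}$, and define
$$Q_W(t)=\det\Big(I+W\sum_it_iH_i\Big),\qquad P_J(W)=\partial_JQ_W(0).$$
Write $H_i=\sum_{k=1}^{2d}v_{ik}\otimes v_{ik}$, with $v_{ik}=\sqrt{\lambda/2}\,e_k$ for $k\le d$. The identity $\det(I+XY)=\det(I+YX)$ and the expansion in principal minors give
$$P_J(W)=\sum_{(k_i)_{i\in J}}\det\big(v_{ik_i}\cdot Wv_{jk_j}\big)_{i,j\in J}.$$
By the Cauchy–Binet formula, $P_J$ is a linear combination of minors of order $|J|$, with bounded coefficients. For positive definite $W$ the summands are Gram determinants, and at least one is positive. Thus $P_J(W)>0$ for such $W$, and $P_J(I)\ge(\lambda/2)^{|J|}$.

**Claim 1.** *Let $W\in\mathbb S$, $\operatorname{Im}z>0$ and $Z=W+zI$. Then $P_J(Z)\neq0$, and $\operatorname{Im}\big(P_{J\cup\{j\}}(Z)/P_J(Z)\big)>0$ for $j\notin J$.*

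We show by induction on $|J|$ that $\partial_JQ_Z(t)\ne0$ whenever all $\operatorname{Im}t_i\le0$. For $J=\emptyset$ we have
$$Q_Z(t)=\det Z\,\det\Big(Z^{-1}+\sum_it_iH_i\Big).$$
The last matrix is complex symmetric with negative definite imaginary part, so it is invertible.

Suppose the assertion holds for $J$, and let $j\notin J$. The polynomial $\partial_JQ_Z$ has total degree at most $d-|J|$. Its coefficient of $t_j^{d-|J|}$ is $\det Z\,\det H_j\,P_J(H_j^{-1})\ne0$. Fix the other variables in the closed lower half-plane. We obtain a nonconstant polynomial in $t_j$ whose roots $\zeta_l$ lie in the open upper half-plane. Therefore
$$\operatorname{Im}\frac{\partial_{t_j}\partial_JQ_Z}{\partial_JQ_Z}=\sum_l\operatorname{Im}\frac1{t_j-\zeta_l}>0\qquad\text{if }\operatorname{Im}t_j\le0 .$$
This completes the induction. Taking $t=0$ proves the claim.

For $J\ne\emptyset$, the real polynomial $z\mapsto P_J(W+zI)$ therefore has only real roots. Its largest root $z_J(W)$ is continuous in $W$. By Gårding's theorem (A1),
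$$\Gamma_J=\{W:z_J(W)\le0\}$$
is a closed convex cone. It contains the semidefinite matrices, $P_J\ge0$ on it, and $P_J=0$ on its boundary.

**Claim 2.** *$\Gamma_{J\cup\{j\}}\subset\Gamma_J$ for $J\neq\emptyset$.*

Otherwise $z_{J\cup\{j\}}(W)<z_0:=z_J(W)$ for some $W$. Near $z_0$, the quotient in Claim 1 then equals $c(z-z_0)^{-m}(1+o(1))$, with $c>0$ and $m\ge1$. Its imaginary part is negative at $z=z_0+se^{\mathrm i\pi/(2m)}$ for small $s>0$. This contradicts Claim 1.

Take $\Gamma=\Gamma_J$ and $P=P_J/P_J(I)$ with $J=\{1,\dots,N\}$. Then (a) holds. For $W\in\Gamma$, Claim 2 gives $P_{\{i\}}(W)\ge0$ and $P_{\{1,2\}}(W)\ge0$. These inequalities read
$$H_i:W\ge0,\qquad (H_1:W)(H_2:W)\ge\operatorname{tr}(H_1WH_2W)\ge\tfrac{\lambda^2}4|W|^2 .$$
Since $A_i=H_i+\frac{\varepsilon}{1-N\varepsilon}\sum_jH_j$, we conclude that
$$A_i:W\ge\varepsilon(H_1+H_2):W\ge\varepsilon\lambda|W|=2\delta|W|.\qquad\blacksquare$$

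### 4.2 A measure estimate

We now use an envelope in place of the convex hull. Obtaining its second derivative bound by translation is a standard device, used for instance by Bedford and Taylor [BT].

**Lemma 4.2** (size of a level set). *Let $\Gamma$ be as in Lemma 4.1. Let $a:B_1\to\mathbb S$ be measurable, with $a(x):W\ge\delta|W|$ for all $x\in B_1$ and $W\in\Gamma$. If $z\in C^2(\bar B_1)$ and $z\le0$ on $\partial B_1$, then*
$$|\{z>1\}|\le C(d,N,\lambda,\Lambda)\int_{B_1}(-a:D^2z)_+^n\,dx .$$

*Proof.* Let $g=\frac12|x|^2-1$ and $U=\{x\in B_1:-z<g\}$. Then $\{z>1\}\subset U\Subset B_1$. Define $h=\min\{-z,g\}$ in $B_1$ and $h=g$ elsewhere. For some $K$, the function $h-\frac K2|x|^2$ is concave on $\mathbb R^d$.

Call a continuous function $v$ *admissible* if $\int vD^2\varphi\in\Gamma$ for all $0\le\varphi\in C_c^\infty$. Convex functions are admissible. The property is local, and it is preserved by translations, convex combinations, mollification and locally uniform limits.

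It is also preserved by maxima. Indeed, for smooth $v_1,v_2$, the Hessian of $k^{-1}\log(e^{kv_1}+e^{kv_2})$ is a convex combination of $D^2v_1$ and $D^2v_2$ plus a semidefinite matrix. The general case follows by taking limits.

Let $\mathcal F$ be the family of admissible functions on $\mathbb R^d$ that lie below $h$, and let $v=\sup\mathcal F$. The tangent plane of $g$ at $y$ is $g-\frac12|\cdot-y|^2$, and it lies below $h$ when $|y|$ is large. Hence $v$ is finite, and $v=g$ outside a ball.

**Claim 1.** *$v\in C^{1,1}$ and $D^2v\in\Gamma$ almost everywhere.*

For $v_1,v_2\in\mathcal F$, $s\in[0,1]$ and $y\in\mathbb R^d$, the function
$$sv_1(\cdot+(1-s)y)+(1-s)v_2(\cdot-sy)-\tfrac K2s(1-s)|y|^2$$
belongs to $\mathcal F$. Taking suprema over $v_1$ and $v_2$ shows that $v-\frac K2|x|^2$ is concave. In particular, $v$ is continuous. Since $\mathcal F$ is closed under maxima, Dini's theorem shows that $v$ is admissible.

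The mollifications $v_\eta$ thus satisfy $D^2v_\eta\in\Gamma$ and $D^2v_\eta\le KI$. Lemma 4.1(b) gives $2\delta|D^2v_\eta|\le K\operatorname{tr}A_1$, which proves the claim.

**Claim 2.** *$P(D^2v)=0$ almost everywhere in $\{v<h\}$.*

Suppose that $v(x_0)<h(x_0)$, that $Dv$ is differentiable at $x_0$, and that $D^2v(x_0)$ is interior to $\Gamma$. Let $T$ be the second order Taylor polynomial of $v$ at $x_0$. Choose $\eta>0$ with $D^2T-4\eta I\in\Gamma$, and put
$$T_\rho=T-2\eta|x-x_0|^2+\eta\rho^2 .$$
For small $\rho$ we have $T_\rho<h$ in $B_\rho(x_0)$ and $T_\rho<v$ near $\partial B_\rho(x_0)$. Replacing $v$ by $\max\{v,T_\rho\}$ in this ball gives an element of $\mathcal F$ that exceeds $v$ at $x_0$, which is impossible. So $D^2v\in\partial\Gamma$ almost everywhere in $\{v<h\}$, and the claim follows.

Almost everywhere on $\{v=h\}$, we have $D^2v=I$ outside $U$ and $D^2v=-D^2z$ inside $U$. In the second case $-D^2z\in\Gamma$, and so
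$$P(D^2v)\le C|D^2z|^n\le C(-a:D^2z)_+^n .$$
Minors are null Lagrangians (A2). For a large ball $B$ it follows that
$$|B|=\int_BP(D^2g)=\int_BP(D^2v)\le|B\setminus U|+C\int_U(-a:D^2z)_+^n .$$
Subtracting $|B\setminus U|$ finishes the proof. $\blacksquare$

### 4.3 Pointwise and integral estimates

For $F\ge0$ and $\rho>0$, write $\rho_j=2^{-j}\rho$ and
$$[F]_B=\Big(\frac1{|B|}\int_BF^n\Big)^{1/n},\qquad \mathcal I_\rho F(x)=\sum_{j\ge0}\rho_j^2\,[F]_{B_{\rho_j}(x)}.$$
This is a potential of Wolff type; compare [KM]. Let $n\le p\le q\le\infty$. Young's convolution inequality, applied to $F^n$, gives
$$\big\|[F]_{B_r(\cdot)}\big\|_{L^q}\le|B_r|^{1/q-1/p}\|F\|_{L^p}.$$
Summing over dyadic radii, we obtain
$$\|\mathcal I_1F\|_{L^q(\mathbb R^d)}\le C\|F\|_{L^p(\mathbb R^d)}\qquad\text{if }\tfrac1p-\tfrac1q<\tfrac2d. \tag{4.1}$$

**Theorem 4.3** ($N$-phase maximum principle). *Let $\mathcal L=-a:D^2-b\cdot D$ have smooth coefficients on $\mathbb R^d$ with bounded derivatives, and let $|a|,|b|\le M_1$. Suppose that for every $y\in\mathbb R^d$ there is a cone $\Gamma_y$ as in Lemma 4.1 such that*
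$$a(x):W\ge\delta|W|\qquad\text{for all }x\in B_{r_0}(y),\ W\in\Gamma_y. \tag{4.2}$$
*Let $O$ be a bounded smooth open set, $w\in C^2(\bar O)$ and $F=|\mathcal Lw|1_O$. Then*
$$|w(x)|\le\max_{\partial O}|w|+C\,\mathcal I_1F(x)+C\|F\|_{L^n}\qquad\text{for }x\in O .$$
*Consequently, for $p,q$ as in (4.1),*
$$\|w\|_{L^q(O)}\le C\Big(\max_{\partial O}|w|+\|\mathcal Lw\|_{L^p(O)}\Big). \tag{4.3}$$
*The constants depend only on $d,N,\lambda,\Lambda,M_1,r_0,\operatorname{diam}O$, and in (4.3) also on $p,q$.*

*Proof.* Taking $W=\xi\otimes\xi$ in (4.2) shows that $a\ge\delta I$. Until the last paragraph, $F$ denotes an arbitrary nonnegative function in $C_c^\infty(\mathbb R^d)$. For a ball $B$, let $G_BF$ be the solution of $\mathcal Lv=F$ in $B$ with $v=0$ on $\partial B$, extended by zero. It is nonnegative and increases with $B$ and with $F$.

Let $r_1\le\min\{r_0,1\}$ be a power of $1/2$, to be chosen below. Let $K$ be the least constant such that
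$$\inf_{B_{r/4}(y)}G_{B_r(y)}F\le Kr^2[F]_{B_r(y)}\qquad\text{for all }y,\ F,\ r\le r_1. \tag{4.4}$$
This constant is finite. After rescaling to the unit ball, the operators have equi-Lipschitz coefficients, so they form a precompact family for uniform convergence. The $W^{2,n}$ estimate (A3) holds for each operator in the closure and is stable under small uniform perturbations. It therefore holds uniformly over the family.

We must bound $K$ without using derivatives of the coefficients. In Claims 1 and 2, and in the proof of Claim 3, the constants $C$ depend neither on these derivatives nor on $r_1$.

**Claim 1.** *If $\rho\le r_1$, then $G_{B_\rho(x)}F(x)\le CK\,\mathcal I_\rho F(x)$.*

Let $v_j=G_{B_{\rho_j}(x)}F$. The difference $v_j-v_{j+1}$ is a nonnegative solution of the homogeneous equation in $B_{\rho_j/2}(x)$. By Harnack's inequality (A4) and (4.4),
$$(v_j-v_{j+1})(x)\le C\inf_{B_{\rho_j/4}(x)}v_j\le CK\rho_j^2[F]_{B_{\rho_j}(x)}.$$
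Since $v_j\le C\rho_j^2\sup F\to0$, summation proves the claim.

**Claim 2.** *If $\rho\le r_1$ and $B$ has radius $R\ge\rho$, then in $B$*
$$G_BF\le CK\,\mathcal I_\rho F+C(R/\rho)\,K\rho^{2-d/n}\|F\|_{L^n(\mathbb R^d)}.$$

First suppose that $F$ is supported in $B_{\rho/16}(y)$ for some $y\in B$. Put $v=G_{B_{2R}(y)}F\ge G_BF$ and $v_0=G_{B_{\rho/2}(y)}F$. Apply Harnack's inequality along the connected sphere $\partial B_{\rho/8}(y)$, then the minimum principle, then (4.4). This gives
$$m_0:=\max_{\partial B_{\rho/8}(y)}v_0\le C\inf_{B_{\rho/8}(y)}v_0\le CK\rho^{2-d/n}\|F\|_{L^n}.$$
Let $m_1$ and $m_2$ be the maxima of $v$ on $\partial B_{\rho/8}(y)$ and $\partial B_{\rho/2}(y)$. The maximum principle gives $v\le v_0+m_2$ everywhere, so $m_1\le m_0+m_2$.

For $\beta=2+2M_1R/(\delta\rho)$, the function $-|x-y|^\beta$ is a supersolution in $B_{2R}(y)$. Hence
$$v\le m_1\,\frac{(2R)^\beta-|x-y|^\beta}{(2R)^\beta-(\rho/8)^\beta}\qquad\text{for }\rho/8\le|x-y|\le2R .$$
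It follows that $m_2\le(1-c)m_1$ with $c=c(R/\rho)>0$, and therefore $m_2\le m_0/c$.

If $v_0(x)\ne0$, then $B_{\rho/2}(y)\subset B_\rho(x)$. So for every $x\in B$,
$$G_BF(x)\le G_{B_\rho(x)}F(x)+m_0/c .$$
For general $F$, use a partition of unity on $\bar B$ with $C(R/\rho)$ members, each supported in such a ball, whose sum is at most one everywhere. Add the resulting inequalities and apply Claim 1.

**Claim 3.** *If $r_1$ is small enough, depending only on $d,N,\lambda,\Lambda,M_1,r_0$, then $K\le C$.*

Choose $y$, $r\le r_1$ and $F$ for which the left side of (4.4) equals $1$ and $r^2[F]_{B_r(y)}\le2/K$. After cutting $F$ off outside the ball, we may assume $\|F\|_{L^n(\mathbb R^d)}\le2\|F\|_{L^n(B_r(y))}$. Rescaling to the unit ball gives a function $v\ge0$ with $v=0$ on $\partial B_1$, $v\ge1$ on $B_{1/4}$, and
$$-\hat a:D^2v-\hat b\cdot Dv=\hat F,\qquad|\hat b|\le M_1r_1,\qquad\|\hat F\|_{L^n(\mathbb R^d)}\le C/K .$$
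Claim 2 with $R=\rho=r$, together with (4.1), yields
$$\|v\|_{L^{n(1+1/d)}(B_1)}\le CK\|\hat F\|_{L^n}\le C. \tag{4.5}$$

To absorb the drift, let $\phi(t)=\int_0^t\big(3-(1+s)^{-1/d}\big)\,ds$ and $z=\phi(v)$. Then $2\le\phi'\le3$ and $\phi''(t)=d^{-1}(1+t)^{-1-1/d}$. Thus $z\ge2$ on $B_{1/4}$, and
$$-\hat a:D^2z\le3\hat F+3M_1r_1|Dv|-\delta\phi''(v)|Dv|^2\le3\hat F+Cr_1^2(1+v)^{1+1/d}.$$
Lemma 4.2 and (4.5) give $|B_{1/4}|^{1/n}\le C/K+Cr_1^2$. For small $r_1$, this proves the claim.

Finally, let $B\supset O$ be a ball of radius $1+\operatorname{diam}O$. If $F\ge|\mathcal Lw|$ in $O$, the maximum principle gives $|w|\le\max_{\partial O}|w|+G_BF$. Apply Claims 2 and 3 with $\rho=r_1$, and note that $\mathcal I_{r_1}\le\mathcal I_1$. Then let $F$ converge boundedly and almost everywhere to $|\mathcal Lw|1_O$, with supports in a fixed compact set. This proves the pointwise estimate, and (4.3) follows from (4.1). $\blacksquare$

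## 5 Deviation and implicit bias

This section proves Theorem 3.1.

### 5.1 Bias towards the modified solution

Extend each $\bar A_i$ to a uniformly continuous map $\mathbb R^d\to\mathbb S_{\lambda,\Lambda}$ with controlled modulus. To do so, use McShane's extension for each entry and then project onto the convex set $\mathbb S_{\lambda,\Lambda}$. Outside $\Omega$, put $A=\bar A_1$ and $b=0$.

Choose $r_0$ so that $|\bar A_i(x)-\bar A_i(y)|\le\delta$ whenever $|x-y|\le2r_0$. Let $\Gamma_y$ be the cone of $\bar A_1(y),\dots,\bar A_N(y)$. Lemma 4.1(b) gives
$$A(x):W\ge\delta|W|\qquad\text{for }x\in B_{2r_0}(y),\ W\in\Gamma_y .$$

Let $\Omega_k\Subset\Omega$ be an increasing exhaustion by smooth open sets. Let $a_k,b_k$ be the mollifications of $A,b$ at radii that tend to zero and are less than $\min\{r_0,\operatorname{dist}(\Omega_k,\partial\Omega)\}$. The last inequality is preserved by averaging. Hence the operators
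$$\tilde L_k=-a_k:D^2-b_k\cdot D$$
satisfy the hypotheses of Theorem 4.3 uniformly in $k$.

For smooth $f$, let $S_kf$ solve $\tilde L_kv=f$ in $\Omega_k$ with zero boundary values, and extend it by zero. By (4.3), the $S_k$ extend to uniformly bounded operators on $L^p(\Omega)$. This space is separable and reflexive. So along a subsequence, $S_kf$ converges weakly for every $f$. We define $\tilde u$ to be the limit. It depends linearly and boundedly on $f$.

*Proof of Theorem 3.1(i).* For smooth $w$ and $f$, (4.3) gives
$$\|w-S_kf\|_{L^q(\Omega_k)}\le C\Big(\max_{\partial\Omega_k}|w|+\|\tilde L_kw-f\|_{L^p(\Omega_k)}\Big).$$
By approximation on $\bar\Omega_k$, the same holds for $w\in\mathcal W_p$ and $f\in L^p(\Omega)$. Dominated convergence gives $\tilde L_kw\to\tilde Lw$ in $L^p(\Omega)$. Continuity of $w$ gives $\limsup_k\max_{\partial\Omega_k}|w|\le\max_{\partial\Omega}|w|$. Now (3.1) follows from the weak lower semicontinuity of the $L^q$ norm. $\blacksquare$

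### 5.2 Bias against the exact solution

*Proof of Theorem 3.1(ii).* Since $p\ge2$, the maps $f\mapsto u$ and $f\mapsto\tilde u$ are both bounded from $L^p$ to $L^2$. Hence $\mathcal K$ is a closed subspace.

Suppose that $\sigma=0$. Then $b_k=\operatorname{div}a_k$ in $\Omega_k$, so $-\operatorname{div}(a_kDS_kf)=f$ there. The functions $S_kf$ are bounded in $H^1_0(\Omega)$, and $a_k\to A$ boundedly and almost everywhere. Their limit is therefore $u$.

Suppose that $\sigma\ne0$. Testing $\operatorname{div}A$ with a cutoff at scale $r$ gives a quantity of order $r^{d-1}$, so $\sigma$ has no atoms. Hence there are infinitely many disjoint balls $B^l\Subset\Omega$ with $|\sigma|(B^l)>0$. For each $l$, choose a ball compactly contained in $B^l$ on which some component $\sigma_j$ is a nonzero measure. Choose $v_l\in C_c^\infty(B^l)$ equal to $x_j$ on that smaller ball.

Every nontrivial finite linear combination $v$ of the $v_l$ satisfies $Dv\cdot\sigma\ne0$. For $f=\tilde Lv$, part (i) gives $\tilde u=v$, while (2.1) gives $Lv\ne f$. Thus $f\notin\mathcal K$. The functions $\tilde Lv_l$ are therefore linearly independent modulo $\mathcal K$.

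The hypothesis in (3.2) implies $\|w-\tilde u\|_{L^1}\ge\frac12\|u-\tilde u\|_{L^1}$. The conclusion follows from (3.1) and Hölder's inequality. $\blacksquare$

**Remark 5.1** (attainable data). Let $X$ be the closure in $L^p$ of $\{\tilde Lw:w\in\mathcal W_p,\ w|_{\partial\Omega}=0\}$. For $f\in X$ the risk has infimum zero, and by (3.1) every minimizing sequence converges to $\tilde u$. For such $f$, the function $\tilde u$ does not depend on the choices made in Section 5.1. Since $\tilde Lv_l\in X$, the subspace $\mathcal K\cap X$ also has infinite codimension in $X$ when $\sigma\ne0$.

### 5.3 The least-squares case

The integration by parts below is the classical argument for two operators and for the plane [BE, Ta].

*Proof of Theorem 3.1(iii).* First suppose that the $\bar A_i$ are constant. We claim that
$$|W|^2\le C|A(x):W|^2+\Pi(W)\qquad\text{for all }W\in\mathbb S, \tag{5.1}$$
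where $\Pi$ is a linear combination of $2\times2$ minors that does not depend on $x$.

If $N=2$, then $\Pi_0(W)=(\bar A_1:W)(\bar A_2:W)-\operatorname{tr}(\bar A_1W\bar A_2W)$ is such a combination, and
$$\lambda^2|W|^2+\Pi_0(W)\le(\bar A_1:W)(\bar A_2:W)\le C|A:W|\,|W| .$$
The second inequality is trivial when the two factors have opposite signs. Otherwise the smaller of their absolute values is at most $|A:W|$.

If $d=2$, the Cayley–Hamilton identity gives
$$\frac{\operatorname{tr}(AW^2)}{\operatorname{tr}A}+\det W=\frac{(A:W)\operatorname{tr}W}{\operatorname{tr}A}.$$
In both cases, Young's inequality yields (5.1).

A $2\times2$ minor of $D^2w$ has the form $D_ig\,D_jh-D_jg\,D_ih$, where $g=D_kw$, $h=D_lw$ and $k\ne l$. Its integral vanishes if $w\in H^2(\mathbb R^d)$. It also vanishes if $w\in H^2\cap H^1_0(\mathbb R^d_+)$, because one of $g,h$ is then a tangential derivative and lies in $H^1_0$. In both cases (5.1) gives $\|D^2w\|_{L^2}\le C\|A:D^2w\|_{L^2}$.

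A $C^{1,1}$ change of variables preserves the form $\sum_i\chi_i\bar A_i$ and adds a bounded drift. So we may flatten the boundary and freeze the continuous matrices $\bar A_i$, leaving the $\chi_i$ untouched. A partition of unity and interpolation then give
$$\|w\|_{H^2}\le C\big(\|\tilde Lw\|_{L^2}+\|w\|_{L^2}\big)\qquad\text{for }w\in H^2\cap H^1_0(\Omega).$$
By (A3) for the Laplacian, functions continuous on $\bar\Omega$ are dense in this space. Part (i) with $f=0$ therefore removes the term $\|w\|_{L^2}$.

No relation between $A$ and $b$ was used in this estimate. It thus holds uniformly for the operators $(1-t)\tilde L-t\bar A_1:D^2$, $0\le t\le1$. The operator at $t=1$ is invertible by (A3). By the method of continuity, $\tilde L:H^2\cap H^1_0\to L^2$ is an isomorphism. Part (i) and density show that $\tilde L^{-1}f=\tilde u$. $\blacksquare$

## 6 Loss of the implicit bias

Fix $1\le p<n$, and choose $\alpha\in(0,1)$ with $(2-\alpha)p<n$. Until the last step we work in $\mathbb R^n$, with
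$$A_i=e_i\otimes e_i+\kappa I,\qquad i=1,\dots,n .$$
A **pattern** is a map $\mathbb R^n\to\{A_1,\dots,A_n\}$ that is locally constant outside a compact set of finite $\mathcal H^{n-1}$ measure. We call this set its **interface**.

The plan is to build a small inclusion that looks like a point source from far away, although its residual is almost zero. Arrays of such inclusions can imitate any right-hand side. The use of a sparse array to produce a bulk term is familiar from [CM].

### 6.1 A source that the residual does not detect

Given an index $j$, let $\mathcal E$ be the standard fundamental solution of $A_j:D^2$. It is a multiple of $|A_j^{-1/2}x|^{2-n}$ if $n\geq3$, and of $\log|A_j^{-1/2}x|$ if $n=2$.

**Lemma 6.1** (hidden source in a mixture). *There is $\kappa>0$ such that the following holds for each $j$. There are smooth functions $\theta_i\ge0$ on $\mathbb R^n\setminus\{0\}$ with sum one, homogeneous of degree zero in $B_{1/2}$, and with $\theta_j=1$ outside $B_{3/4}$. There is also $\Phi\in C(\mathbb R^n)\cap C^\infty(\mathbb R^n\setminus\{0\})$ such that*
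$$\sum_i\theta_iA_i:D^2\Phi=0\quad\text{in }\mathbb R^n\setminus\{0\},$$
$$|D^k\Phi|\le C_k|x|^{\alpha-k}\quad(0<|x|\le2,\ k\ge1),$$
$$|D^k(\Phi-\mathcal E)|\le C_k|x|^{1-n-k}\quad(|x|\ge1,\ k\ge0).$$

*Proof.* Let $\varrho=\sum_l(x_l^2+\eta^2|x|^2)^{1/2}$ and $V=\varrho^\alpha$. Consider the compact sets
$$T_i=\{|x|=1,\ |x_i|\ge1/(2\sqrt n)\}.$$
On $T_i$, each summand with $l\ne i$ has first and second $x_i$-derivatives bounded by $\eta$. The summand with $l=i$ converges smoothly to $|x_i|$ as $\eta\to0$. Hence $D_i\varrho=\operatorname{sgn}x_i+O(\eta)$ and $D_{ii}\varrho=O(\eta)$ on $T_i$. For small $\eta$ we get
$$D_{ii}V=\alpha\varrho^{\alpha-2}\big(\varrho D_{ii}\varrho-(1-\alpha)(D_i\varrho)^2\big)<0\quad\text{on }T_i .$$
Fix such an $\eta$. Then fix $\kappa$ so small that $A_i:D^2V<0$ on $T_i$ for every $i$.

The relative interiors of the $T_i$ cover the sphere. Take a subordinate smooth partition of unity and extend it homogeneously. Between the radii $1/2$ and $3/4$, interpolate it to the constant weights with $\theta_j=1$. The matrix $a=\sum_i\theta_iA_i$ then satisfies $a:D^2V\le0$ in $B_{1/2}\setminus\{0\}$.

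For $m\ge3$, solve $a:D^2\Phi_m=0$ in $\{1/m<|x|<m\}$, with value zero on the inner sphere and a positive constant on the outer sphere. Normalize so that $\max_{|x|=1/2}\Phi_m=1$. Comparison gives $0\le\Phi_m\le CV$ for $1/m\le|x|\le1/2$.

By the Harnack and Schauder estimates, a subsequence converges locally smoothly in $\mathbb R^n\setminus\{0\}$ to a nonconstant solution $\Phi\ge0$, with $\Phi\le C|x|^\alpha$ near zero. Scaled Schauder estimates give the derivative bounds near the origin.

Outside $B_{3/4}$ we have $A_j:D^2\Phi=0$. After a linear change of variables, (A5) gives
$$\Phi=c_0+c_1\mathcal E+O(|x|^{1-n}),$$
where the remainder has mean zero on large spheres in the new variables.

Suppose that $c_1=0$. The maximum principle then gives $\Phi\le c_0$, and the zero mean forces $\Phi=c_0$ far away. The strong maximum principle makes $\Phi$ constant, a contradiction. So $c_1\ne0$, and we replace $\Phi$ by $(\Phi-c_0)/c_1$. Interior estimates for harmonic functions give the remaining bounds. $\blacksquare$

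### 6.2 From mixtures to pure phases

We replace the mixture by thin concentric layers. Two correctors are used, because the next step needs a residual of second order in the layer thickness.

**Lemma 6.2** (hidden source in a pattern). *For small $\varepsilon>0$, there are a pattern $A^\varepsilon$ and a continuous function $\Phi^\varepsilon\in W^{2,p}_{\rm loc}(\mathbb R^n)$ that equal $A_j$ and $\Phi$ outside $B_1$. The interface lies in $\bar B_1$ and has $\mathcal H^{n-1}$ measure at most $C/\varepsilon$. Moreover,*
$$\|\Phi^\varepsilon\|_{L^\infty(B_1)}+\|D\Phi^\varepsilon\|_{L^2(B_1)}\le C,\qquad\|A^\varepsilon:D^2\Phi^\varepsilon\|_{L^p(\mathbb R^n)}\le C\varepsilon^2 .$$

*Proof.* Say that a smooth function $c$ on $\mathbb R^n\setminus\{0\}$ has *order* $\beta$ if $|D^kc|\le C_k|x|^{\beta-k}$ for $0<|x|\le2$ and all $k\geq 0$. Put $\xi=x/|x|^2$ and
$$\mu_i=A_i\xi\cdot\xi,\qquad m_i=\frac{\theta_i\mu_i}{\sum_l\theta_l\mu_l},\qquad s_i=\sum_{l\le i}m_l,\qquad g_i=-\frac{A_i:D^2\Phi}{\mu_i}.$$
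The functions $0=s_0\le\dots\le s_n=1$ have order $0$, the $g_i$ have order $\alpha$, and $\sum_im_ig_i=0$.

For $0\le\tau\le1$, let $\iota(x,\tau)=i$ when $s_{i-1}(x)<\tau<s_i(x)$. Define $\psi_0(x,\tau)$ and $\psi_1(x,\tau)$ by
$$\partial_\tau^2\psi_0=g_\iota,\qquad\psi_0=\partial_\tau\psi_0=0\ \text{ at }\tau=0,$$
$$\mu_\iota\partial_\tau^2\psi_1=-2A_\iota\xi\cdot D_x\partial_\tau\psi_0-(A_\iota:D\xi)\,\partial_\tau\psi_0,\qquad\psi_1=0\ \text{ at }\tau=0,1 .$$
On each interval $(s_{i-1},s_i)$, the right sides are affine in $\tau$. Integrating twice shows that $\psi_0$ and $\psi_1$ are finite sums of terms
$$c(x)\tau\qquad\text{and}\qquad c(x)(\tau-s_i(x))_+^k,\quad k\in\{2,3\},$$
with $c$ of order $\alpha$. In particular, they are locally $C^{1,1}$ in $(x,\tau)$. Both vanish for $|x|\ge3/4$, where $m_j=1$ and $g_j=0$.

We have $\partial_\tau\psi_0(x,1)=\sum_im_ig_i=0$. Extend $\iota$ and $\psi_0$ evenly in $\tau$, and $\psi_1$ oddly, all with period $2$. The boundary conditions make the extensions of $\psi_0,\psi_1$ locally $C^{1,1}$. The two differential equations persist by parity.

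With $\tau=\varepsilon^{-1}\log|x|$, set
$$A^\varepsilon=A_{\iota(x,\tau)},\qquad\Phi^\varepsilon=\Phi+\varepsilon^2\psi_0(x,\tau)+\varepsilon^3\psi_1(x,\tau),$$
and let $A^\varepsilon=A_j$ where $\iota$ is undefined. Since $D\tau=\xi/\varepsilon$, the terms of orders $1$ and $\varepsilon$ in the residual cancel. Almost everywhere,
$$A^\varepsilon:D^2\Phi^\varepsilon=\varepsilon^2\Big(2A_\iota\xi\cdot D_x\partial_\tau\psi_1+(A_\iota:D\xi)\partial_\tau\psi_1+A_\iota:D_x^2(\psi_0+\varepsilon\psi_1)\Big).$$
This is bounded by $C\varepsilon^2|x|^{\alpha-2}1_{B_1}$, whose $L^p$ norm is $C\varepsilon^2$.

Likewise, in $B_1$ we have $|\Phi^\varepsilon-\Phi|\le C|x|^\alpha$ and $|D^k\Phi^\varepsilon|\le C|x|^{\alpha-k}$ for $k=1,2$. When we integrate by parts outside $B_s$, the boundary terms tend to zero with $s$, since $n-2+\alpha>0$. So $\Phi^\varepsilon\in W^{2,p}_{\rm loc}$ across the origin, and the stated bounds hold.

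As the interface we take the origin together with the parts in $\bar B_1$ of the sets
$$\log|x|=\varepsilon\big(2k\pm s_i(x)\big),\qquad k\in\mathbb Z,\quad k\le0,\quad 0\le i\le n .$$
In the coordinates $x=e^t\omega$, $|\omega|=1$, the $s_i$ have bounded derivatives. For small $\varepsilon$, each of these sets is therefore a graph $t=t(\omega)$ with $|t-2k\varepsilon|\le\varepsilon$ and bounded slope. Their total area is at most $C\sum_{k\le0}e^{2k\varepsilon(n-1)}\le C/\varepsilon$. $\blacksquare$

### 6.3 Distributing the sources

**Lemma 6.3** (a small function with prescribed residual). *Let $O\subset\mathbb R^n$ be bounded and open, let $1\le j\le n$, and let $\eta>0$. There is a pattern $A'$ that equals $A_j$ outside a compact subset of $O$ of volume less than $\eta$, and whose interface lies in $O$ and has $\mathcal H^{n-1}$ measure less than $\eta$. There is also $w\in C_c^\infty(O)$ such that*
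$$\|w\|_{L^\infty}+\|w\|_{H^1}+\|A':D^2w-1\|_{L^p(O)}<\eta .$$

*Proof.* Let $Y=\{|A_j^{-1/2}x|<1\}$, and choose $\zeta\in C_c^\infty(Y)$ equal to $1$ near zero. For small $r>0$, put
$$\varepsilon=r^{(n-1)/2},\qquad A_{[r]}(x)=A^\varepsilon(x/r),\qquad\Phi_r(x)=r^{2-n}\Phi^\varepsilon(x/r)+c_r .$$
Here $c_r=\mathcal E(x)-r^{2-n}\mathcal E(x/r)$ is a constant. It is zero for $n\ge3$ and $O(|\log r|)$ for $n=2$. Define
$$U_r=\mathcal E*1_Y-|Y|\big((1-\zeta)\mathcal E+\zeta\Phi_r\big).$$
The function $\mathcal E*1_Y$ is locally $C^{1,1}$, is quadratic in $Y$, and equals $|Y|\mathcal E$ outside $Y$. Hence $U_r$ is continuous, belongs to $W^{2,p}(\mathbb R^n)$, and is supported in $\bar Y$.

By Lemma 6.1, $\Phi_r-\mathcal E=O(r)$ in $C^1$ on the support of $D\zeta$. So $A_{[r]}:D^2U_r-1=O(r)$ in $Y\setminus B_r$. Inside $B_r$ we use Lemma 6.2. Altogether,
$$\|A_{[r]}:D^2U_r-1\|_{L^p(Y)}\le C\big(r+r^{n/p}+\varepsilon^2r^{n/p-n}\big)\le C\big(r+r^{n/p-1}\big). \tag{6.1}$$
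This tends to zero because $p<n$. The same two lemmas give
$$\|U_r\|_{L^\infty}+\|DU_r\|_{L^2}^2\le Cr^{2-n}|\log r|. \tag{6.2}$$
The interface of $A_{[r]}$ has area at most $Cr^{n-1}/\varepsilon=Cr^{(n-1)/2}$.

Fix $\beta>0$. By Vitali's theorem, finitely many disjoint homothetic copies of $\bar Y$ fill the open unit cube up to volume $\beta$. Put
$$h=r^{n/2-3/4}.$$
Reproduce this packing in each closed cube of the grid of mesh $h$ that lies in $O$. On a resulting copy $y+sY$, define
$$A'(x)=A_{[r]}\big((x-y)/s\big),\qquad w(x)=s^2U_r\big((x-y)/s\big).$$
Elsewhere, let $A'=A_j$ and $w=0$.

There are $O(h^{-n})$ copies, each with $s$ comparable to $h$, where the constants may depend on $\beta$ and $O$. The coefficient is changed on a compact set of volume $O(r^n)$. The total interface has area $O(r^{(n-1)/2}/h)=O(r^{1/4})$. By (6.2) and (6.1), as $r\to0$,
$$\|w\|_{L^\infty}+\|Dw\|_{L^2}^2\le Ch^2r^{2-n}|\log r|=Cr^{1/2}|\log r|,$$
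$$\|A':D^2w-1\|_{L^p(O)}^p\le\beta|O|+o(1).$$
Choose $\beta$ small, then $r$ small, and finally mollify $w$. $\blacksquare$

*Proof of Theorem 3.2.* List the balls in $\mathbb R^n$ with rational centers and radii as $B^1,B^2,\dots$, each appearing infinitely often. We construct patterns $A^{(k)}$ with interfaces $\Sigma_k$, and functions $\varphi_k\in C_c^\infty(B^k)$. We start from $A^{(0)}=A_1$ and $\Sigma_0=\emptyset$.

At step $k$, apply Lemma 6.3 in each of the disjoint open sets
$$O_j=\{x\in B^k\setminus\Sigma_{k-1}:A^{(k-1)}(x)=A_j\},$$
which cover $B^k$ up to a null set. Insert the new patterns to obtain $A^{(k)}$, and let $\varphi_k$ be the sum of the new functions. For small enough $\eta$,
$$|\{A^{(k)}\ne A^{(k-1)}\}|+\mathcal H^{n-1}(\Sigma_k\setminus\Sigma_{k-1})\le2^{-k},$$
$$\|\varphi_k\|_{L^\infty}+\|\varphi_k\|_{H^1}+\|A^{(k)}:D^2\varphi_k-1_{B^k}\|_{L^p}\le2^{-k},$$
$$\|(A^{(k)}-A^{(k-1)}):D^2\varphi_l\|_{L^p}\le2^{-k}\qquad\text{for all }l<k .$$
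The last condition can be met because the earlier $\varphi_l$ are smooth and the coefficient changes on a set of arbitrarily small volume.

By the Borel–Cantelli lemma, $A^{(k)}(x)$ is eventually constant for almost every $x$. Write the limit as $A^{(\infty)}=\sum_i1_{E_i'}A_i$. Since $\mathcal H^{n-1}(\Sigma_k)\le1$, each $E_i'$ has perimeter at most $1$ by (A6). Moreover,
$$\|A^{(\infty)}:D^2\varphi_k-1_{B^k}\|_{L^p}\le2^{1-k}.$$
Set $E_i=E_i'\times\mathbb R^{d-n}$, and define $A$ as in the theorem. Then $\tilde L=-A:D^2$.

Let $\mathcal Z$ be the set of $g\in L^p(\Omega)$ for which there are $z_k\in C_c^\infty(\Omega)$ with $z_k\to0$ in $H^1$ and $\tilde Lz_k\to g$ in $L^p$. It is a closed subspace.

Take a rational ball $B\subset\mathbb R^n$ and $\psi\in C_c^\infty(\mathbb R^{d-n})$ with $\bar B\times\operatorname{supp}\psi\subset\Omega$. If $d=n$, omit $\psi$. Along the indices with $B^k=B$, we have $\varphi_k\otimes\psi\to0$ in $H^1$, and
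$$A:D^2(\varphi_k\otimes\psi)=(A^{(\infty)}:D^2\varphi_k)\otimes\psi+\kappa\,\varphi_k\otimes\Delta\psi\longrightarrow1_B\otimes\psi\quad\text{in }L^p .$$
The products $1_B\otimes\psi$ span a dense subspace of $L^p(\Omega)$. Hence $\mathcal Z=L^p(\Omega)$.

For $v\in C_c^\infty(\Omega)$, choose $z_k$ for $g=f-\tilde Lv$, and put $w_k=v+z_k$. A diagonal argument gives the result for every $v\in H^1_0(\Omega)$. $\blacksquare$

## 7 Discussion: scope of the results

For $n\ge3$, Theorem 3.1 controls the error in $L^q$ but not its gradient. Some restriction of this kind is unavoidable. Le, Sun and Tran [LST, Theorem 1.1] construct smooth solutions of uniformly elliptic equations in $\mathbb R^3$ that agree with one quadratic polynomial near the boundary and have gradients unbounded in $L^1$. Subtract that polynomial and approximate the coefficients by piecewise constant ones. This shows that, for $d=3$ and large $N$, (3.1) has no gradient version with a constant independent of the geometry.

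For $n\ge3$ we also do not claim that the risk has infimum zero for every $f$. Estimates (3.1) and (3.2) hold in either case.

The example in Theorem 3.2 uses strongly anisotropic phases and interfaces that are dense, although of finite area. It shows that the exponent is sharp for the class of $N$-phase coefficients. It does not rule out smaller exponents for a particular regular geometry.

Our results concern the population risk for scalar linear equations. We do not treat the systems and quasilinear equations also considered in [LZ], nor the convergence of a training algorithm.

## Appendix A. Results from the literature

**(A1) Gårding's theorem** [Ga]. Let $P$ be a real homogeneous polynomial of positive degree with $P(e)>0$. Suppose that $z\mapsto P(x+ze)$ has only real roots for every $x$. Then the set of $x$ for which all these roots are nonpositive is a closed convex cone.

**(A2) Null Lagrangians** [Da, Chapter 8]. If two Lipschitz maps from a ball to $\mathbb R^d$ agree near its boundary, then corresponding minors of their Jacobian matrices have equal integrals.

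**(A3) Strong solutions** [GT, Theorem 9.15, Lemma 9.17]. Let $O$ be a bounded $C^{1,1}$ domain, let $a\in C(\bar O)$ be uniformly elliptic, and let $b$ be bounded. For $1<s<\infty$, the operator $-a:D^2-b\cdot D$ is an isomorphism from $W^{2,s}\cap W^{1,s}_0(O)$ onto $L^s(O)$.

**(A4) Krylov–Safonov Harnack inequality** [GT, Corollary 9.25]. Suppose that $a\ge\delta I$, $|a|,|b|\le M_1$ and $r\le1$. Every nonnegative classical solution of $a:D^2v+b\cdot Dv=0$ in $B_r$ satisfies $\sup_{B_{r/2}}v\le C(d,\delta,M_1)\inf_{B_{r/2}}v$.

**(A5) Bôcher's theorem at infinity** ([ABR, Chapter 3], after a Kelvin transform). A nonnegative harmonic function outside a ball in $\mathbb R^n$ equals $c_0+c_1\mathcal E+O(|x|^{1-n})$, where $\mathcal E$ is the fundamental solution of the Laplacian. The remainder has mean zero on large spheres centered at the origin.

**(A6) Perimeter** [AFP, Propositions 3.38 and 3.62]. An open set $E\subset\mathbb R^n$ has perimeter at most $\mathcal H^{n-1}(\partial E)$. Perimeter is lower semicontinuous under local convergence in measure.
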